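\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Var{\operatorname{Var}}
\def\one{\mathbf{1}}

\title{Delay-adaptive weights for Talagrand's and McDiarmid's inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration bounds for dependent data usually deteriorate with the longest range over which observations interact, even when long ranges are rare. We show that it is enough to control the number $\omega$ of dependencies that are open at the same time. Talagrand's convex distance inequality holds for every such sequence with constant $O(\omega^3)$, regardless of the sample size and the ranges, and a constant of order $\omega^2$ can be necessary. As a consequence, the inequality holds on every dependency graph of bounded treewidth, with no condition on the degrees. For McDiarmid's inequality, we determine the best variance proxy within a factor $2\pi$ for every sequence of ranges and every vector of bounded differences. Both results use a budget rule that was introduced for step-sizes in asynchronous optimization.
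\end{abstract}

\section{Introduction}

We study concentration of a dependent sample $X=(X_1,\ldots,X_n)$ through Talagrand's inequality
\begin{equation}\label{eq:tal}
\P(X\in A)\;\E\, e^{d(X,A)^2/K}\le 1\quad\text{for all nonempty } A,
\end{equation}
where
\[
d(x,A)=\max_{\alpha\ge0,\ \|\alpha\|\le1}\ \min_{y\in A}\ \sum_{v}\alpha_v\one[x_v\ne y_v]
\]
is the convex distance, and through McDiarmid's inequality
\begin{equation}\label{eq:mcd}
\log\E\, e^{\lambda(f(X)-\E f(X))}\le \lambda^2\Gamma/2\quad\text{for all }\lambda\in\R,
\end{equation}
where changing $x_v$ changes $f$ by at most $c_v$. For independent data, \eqref{eq:tal} holds with $K=4$ \cite{talagrand} and \eqref{eq:mcd} holds with $\Gamma=\|c\|^2/4$ \cite{mcdiarmid}. The first inequality lets the sensitivities $\alpha$ depend on the sample. This is why it controls norms of data matrices, empirical VC dimensions and other statistics for which worst-case differences are too crude.

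In many data sets, the range of dependence varies widely. A click may depend only on the previous click, while a label assigned at the end of a session depends on the whole session. The known forms of \eqref{eq:tal} then have a constant that grows with the session length, although only a few dependencies are open at any moment.

Asynchronous optimization has a similar difficulty, since classical step-sizes are tuned to the largest delay. Wu, Magn\'usson, Feyzmahdavian and Johansson \cite{wu} replaced this tuning by a budget on the sum of the step-sizes within each actual delay window. Their analysis applies the Cauchy--Schwarz inequality with the step-sizes as weights and then exchanges the order of summation. We carry this idea over to concentration of measure, treating the range of dependence of an observation as its delay.

\subsection{Inequalities and related work}

\textbf{Convex distance:} Marton \cite{marton} and Samson \cite{samson00} extended \eqref{eq:tal} to contracting Markov chains and mixing processes. Samson's constant is proportional to the squared norm of a mixing matrix, and one observation that depends on $m$ others can make this at least $m$. Paulin \cite{paulin} proved \eqref{eq:tal} with $K=10kl$ when the data are functions of independent seeds, each observation reads at most $k$ seeds, and each seed is read at most $l$ times. He left open what concentration follows for general functions from a dependency graph alone. Ralaivola and Amini \cite{ralaivola} treat dependency graphs, but only for functions that decompose over independent sets of vertices. To our knowledge, \eqref{eq:tal} was not known to hold with an absolute constant even when the dependency graph is a tree.

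\textbf{Bounded differences:} Janson \cite{janson} showed that, for sums, dependence costs at most the fractional chromatic number of the dependency graph. Wang, Guo and Ramon \cite{wang} use fractional matchings to weight sums of networked examples. For general functions, there are bounds in terms of mixing matrices \cite{kontorovich} and of forest complexity \cite{zhang19,zhang22}; see \cite{survey} for a survey. These have the right order for a constant range. For varying ranges, they can be loose by a polynomial factor (Section~\ref{sec:illus}).

\subsection{Contributions}

Let $\omega$ be the largest number of dependence windows that contain a common index. Our results are as follows.
\begin{itemize}
\item We prove \eqref{eq:tal} with $K=O(\omega^3)$ for sequences with arbitrary time-varying ranges. No representation by independent seeds is needed.
\item We prove \eqref{eq:tal} on every dependency graph of treewidth $k\ge1$ with $K=O(\min\{2^kk^3,\ k\log^3n\})$. In particular, $K$ is an absolute constant on all forests.
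\item We show that $K$ can be forced to exceed $\omega^2/110$. Thus the analogue of Janson's bound is false for the convex distance, even on interval graphs.
\item We show that Janson's bound does extend, up to a constant, to all functions with bounded differences of such a sequence. A convex program gives the best $\Gamma$ within a factor $2\pi$ for every instance.
\end{itemize}
We do not determine the exact growth of $K$ between $\omega^2$ and $\omega^3$, and we have not optimized the absolute constants in \eqref{eq:tal}.

\subsection*{Notation and Preliminaries}

We write $[n]=\{1,\ldots,n\}$. Intervals are sets of consecutive integers, and $\|\cdot\|$ is the Euclidean norm. Each $X_v$ takes finitely many values; Appendix~\ref{app:alphabets} treats general alphabets. For $w\in(0,\infty)^n$, the distance $d_w$ is defined like $d$, with the constraint $\sum_vw_v\alpha_v^2\le1$ in place of $\|\alpha\|\le1$. Hence $d_w^2\ge d^2/\max_vw_v$. A \emph{certificate} for $f$ is a map $x\mapsto\alpha(x)\in[0,\infty)^n$ such that
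\[
f(x)-f(y)\le\sum_v\alpha_v(x)\one[x_v\ne y_v]
\]
for all $x,y$ in the support of $X$. If $A$ is the part of the support where $f\le a$, then
\begin{equation}\label{eq:cert}
f(x)-a\le\|\alpha(x)\|\,d(x,A).
\end{equation}

\section{Dependence models with windows}

We reveal the observations one at a time and record which of them can be affected at each step.

\begin{assumption}\label{asm}
For each $j\in[n]$, there is a set $F_j$ with $j\in F_j\subseteq[j,n]$ such that, given $X_1,\ldots,X_{j-1}$, the variable $X_j$ is independent of $(X_v: v>j,\ v\notin F_j)$.
\end{assumption}

A \emph{window system} gives each $v\in[n]$ a finite list $\mathcal I_v$ of intervals that together cover $\{j:v\in F_j\}$. We call $v$ the owner of these windows, and regard windows with different owners as distinct. Let $\omega_j$ be the number of windows that contain $j$. The \emph{overlap} is $\omega=\max_j\omega_j$.

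\subsection{Sequences with time-varying delays}\label{ssec:seq}

We say that $X$ has \emph{delays} $\tau_v\in[0,v-1]$ if, for every $j$, the vector $(X_1,\ldots,X_j)$ is independent of $(X_v:v-\tau_v>j)$. Constant delays give the usual $m$-dependent sequences.

\textbf{Windows:} Each $v$ owns the single window $I_v=[v-\tau_v,v]$, and Assumption~\ref{asm} holds with $F_j=\{v:j\in I_v\}$. We always have $\omega\le1+\max_v\tau_v$, but $\omega$ can equal $2$ when the largest delay is $n-1$.

\subsection{Dependency graphs of bounded treewidth}\label{ssec:graph}

A graph $G$ on $[n]$ is a \emph{dependency graph} for $X$ if $X_S$ and $X_T$ are independent whenever $S,T$ are disjoint and no edge joins them. It has treewidth at most $k$ if it is a subgraph of a chordal graph whose cliques have at most $k+1$ vertices.

Fix any numbering of the vertices. Let $C_j$ be the component of $j$ in the subgraph induced on $[j]$, and put
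\begin{equation}\label{eq:front}
F_j=\{j\}\cup\{v>j: v\text{ has a neighbour in }C_j\}.
\end{equation}
Then $X_{C_j}$ is independent of the coordinates outside $C_j\cup F_j$, taken jointly. The law of $(X_v:v>j,\ v\notin F_j)$ given $X_{[j]}$ therefore depends only on $X_{[j]\setminus C_j}$, and Assumption~\ref{asm} holds.

\textbf{Windows:} A suitable numbering keeps both the overlap and the number of windows per vertex bounded.

\begin{lemma}\label{lem:lex}
If $G$ has treewidth at most $k$, then some numbering admits a window system with $\omega\le k+1$ and $|\mathcal I_v|\le2^k+1$ for all $v$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:graphs}.
\end{proof}

\subsection{The natural extension of Janson's constant fails}

The intersection graph of the windows $I_v$ has chromatic number $\omega$. Janson's theorem therefore suggests $K=O(\omega)$. The following construction rules this out. It uses independent bits and nested summaries of them.

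\begin{example}\label{ex}
Consider sequences in which $X_v$ is a function of $(\xi_j:j\in I_v)$ for independent seeds $\xi_j$. Let $\rho_\omega$ be the infimum of $\E\|\alpha(X)\|^2/\Var f(X)$ over such sequences with overlap at most $\omega$, nonconstant $f$, and certificates $\alpha$. One Bernoulli$(p)$ variable with $f(x)=\alpha(x)=x$ has ratio $1/(1-p)$, so $\rho_1\le1$.

Take an instance with ratio $\rho$ and concatenate $N$ independent copies. Let $S$ be the sum of the copies of $f$, normalized to mean zero and variance one. Concatenating and rescaling the certificates gives a certificate $\alpha$ for $S$. As $N\to\infty$, $S$ converges in law to a standard Gaussian, while $\|\alpha\|^2$ stays bounded and converges in probability to $\rho$. Every exponential moment of $S$ stays bounded, by Hoeffding's lemma.

Now append one coordinate that records all the earlier ones. This raises the overlap by one, and any two distinct points of the support differ in the new coordinate. Let $g=e^{\sqrt uS}$ with $u\in(0,1]$. By convexity, for all real $z$,
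\[
1-e^{-z}\le1-(1+u)e^{-u}+e^{-u}z\le u^2/2+e^{-u}z.
\]
Take $z=\sqrt u\,(S(x)-S(y))$. This shows that $g$ has a certificate equal to $g\sqrt u\,e^{-u}\alpha$ on the old coordinates and to $gu^2/2$ on the new one. Since $\E g^2\to e^{2u}$ and $\Var g\to e^{2u}(1-e^{-u})$,
\[
\rho_{\omega+1}\le\frac{ue^{-2u}\rho_\omega+u^4/4}{1-e^{-u}}\le e^{-3u/2}\rho_\omega+\frac{u^3e^{u/2}}4,
\]
where we used $u/(1-e^{-u})\le e^{u/2}$.

The function $e^{-3u/2}+ue^{u/2}/4$ is convex, equals $1$ at $u=0$, and is below $2/3$ at $u=1$. Hence $\rho_\omega\le u^2$ implies
\[
\rho_{\omega+1}\le u^2(1-u/3)\le(1/u+1/6)^{-2}.
\]
By induction, $\rho_\omega\le36/(\omega+5)^2$.

Finally, take an instance with ratio below $36/\omega^2$, form $S$ once more, and let $A$ be the part of the support where $S\le0$. For large $N$, \eqref{eq:cert} applied on $\{S\ge1\}$ gives
\[
\P(X\in A)\ge1/3,\qquad \P\big(d(X,A)\ge\omega/6\big)\ge1/7.
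\]
So \eqref{eq:tal} requires $K\ge\omega^2/(36\log21)>\omega^2/110$.
\end{example}

The intersection graph of the windows is a dependency graph for this example, and its treewidth is at most $\omega-1$. The lower bound thus applies to both models.

\section{Delay-adaptive weights}

We give each window $I$ a weight $\gamma_I>0$, subject to the principle
\begin{equation}\label{eq:principle}
\sum_{I\ni j}\gamma_I\le1\qquad\text{for all }j\in[n].
\end{equation}
In the model of Section~\ref{ssec:seq}, positive step-sizes that obey the rule of \cite{wu} with unit budget satisfy $\sum_{t\in I_v}\gamma_t\le1$ for all $v$. This implies \eqref{eq:principle} with $\gamma_{I_v}=\gamma_v$. Indeed, if $v'$ is the last index with $j\in I_{v'}$, then every $v$ with $j\in I_v$ lies in $[j,v']\subseteq I_{v'}$. This observation is from the proof of \cite[Theorem~1]{wu}.

Section~\ref{ssec:nested} gives a general result for nested intervals. Sections~\ref{ssec:tal} and~\ref{ssec:mcd} establish the two inequalities under \eqref{eq:principle}, and Section~\ref{ssec:weights} chooses the weights.

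\subsection{A budget theorem for nested intervals}\label{ssec:nested}

A step-by-step argument charges coordinate $v$ once for every $j$ with $v\in F_j$, which is too costly for long windows. The next theorem charges it once for a whole interval $J$. The price is a factor $1+O(t_J)$ on all other charges made inside $J$, where the parameter $t_J$ plays the role of a step-size. A budget keeps the product of these factors bounded.

\begin{theorem}\label{thm:nested}
Suppose that Assumption~\ref{asm} holds. Let $\mathcal J$ be a finite list of intervals in $[n]$, possibly with repetitions, any two of which are nested or disjoint. Let each $J\in\mathcal J$ carry a number $t_J>0$, a set $U_J\subseteq[n]$, and positive numbers $(\pi_{J,v})_{v\in U_J}$ with sum at most one. Assume that, for every $j$,
\begin{enumerate}
\item[(i)] each $v\in F_j$ belongs to $U_J$ for some $J\ni j$;
\item[(ii)] $\sum_{J\ni j}t_J\le1$.
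\end{enumerate}
Then, with $w_v=e^5\sum_{J:v\in U_J}\pi_{J,v}^{-1}t_J^{-3}$, every nonempty $A$ satisfies
\begin{equation}\label{eq:weighted}
\P(X\in A)\;\E\,e^{d_w(X,A)^2/2}\le1.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nested}.
\end{proof}

\subsection{Convex distance under principle \eqref{eq:principle}}\label{ssec:tal}

Windows need not be nested. We cover them by nested intervals through a recursion that halves the load in \eqref{eq:principle} at each level.

\begin{theorem}\label{thm:tal}
Suppose that Assumption~\ref{asm} holds, fix a window system, and let $C=2\cdot10^5$. Then \eqref{eq:weighted} holds with each of the following choices:
\begin{enumerate}
\item[(1)] $w_v=C\sum_{I\in\mathcal I_v}\gamma_I^{-4}$, for any weights that satisfy \eqref{eq:principle};
\item[(2)] $w_v=C\omega^3|\mathcal I_v|$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tal}.
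\end{proof}

Neither bound involves $n$ or the lengths of the windows.

\subsection{Bounded differences under principle \eqref{eq:principle}}\label{ssec:mcd}

When the sensitivities do not depend on the sample, the first power of $1/\gamma_I$ suffices.

\begin{theorem}\label{thm:mcd}
Suppose that Assumption~\ref{asm} and \eqref{eq:principle} hold. If changing $x_v$ changes $f$ by at most $c_v$ for each $v$, then \eqref{eq:mcd} holds with
\[
\Gamma=\sum_v\sum_{I\in\mathcal I_v}\frac{c_v^2}{\gamma_I}.
\]
In particular, $\P(f(X)-\E f(X)\ge r)\le e^{-r^2/(2\Gamma)}$ for $r\ge0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mcd}.
\end{proof}

The proof constructs one coupling that satisfies a Pinsker-type bound on all intervals simultaneously.

\subsection{Weights satisfying \eqref{eq:principle}}\label{ssec:weights}

We single out two choices.
\begin{description}
\item[Local weights:] $\gamma_I=1/\max_{j\in I}\omega_j$. Each window is charged only for the congestion that it meets.
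\item[Optimal weights:] for a given $c$ with positive entries, minimize $\Gamma$ subject to \eqref{eq:principle}. Let $\Gamma^\star$ be the value of this convex program.
\end{description}
For sequences, the local weights give $\Gamma\le\omega\|c\|^2$. This is four times Janson's variance proxy for sums, but it holds for all functions with bounded differences. The optimal weights are within a constant factor of the truth on every instance.

\begin{proposition}\label{prop:opt}
Fix any delays $\tau_1,\ldots,\tau_n$ and any $c\in(0,\infty)^n$. The smallest $\Gamma$ for which \eqref{eq:mcd} holds for all $X$ with these delays and all $f$ with these differences lies in $[\Gamma^\star/(2\pi),\Gamma^\star]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

For the convex distance, we obtain the following constants.

\begin{corollary}\label{cor:K}
Inequality \eqref{eq:tal} holds
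\begin{itemize}
\item with $K=2C\omega^3$ for every sequence whose delays have overlap $\omega$;
\item with $K=2\min\{C(2^k+1)(k+1)^3,\ e^5(k+1)\log_2^3(2n)\}$ for every $X$ that has a dependency graph of treewidth at most $k$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:graphs}.
\end{proof}

The treewidth bound is optimal up to the logarithmic factor, since $k+1$ copies of one fair bit require $K\ge(k+1)/\log3$. By Example~\ref{ex}, that factor cannot be replaced by a constant.

\section{Illustrations}\label{sec:illus}

\subsection{Constant and burst delays}

\textbf{Constant delay:} Let $\tau_v\le m$ with $m\ge1$. In Theorem~\ref{thm:nested}, take consecutive blocks $J$ of length $m$, let $U_J$ consist of $J$ and the next block, and put $t_J=1$ and $\pi_{J,v}=1/(2m)$. This gives $K=O(m)$. Theorem~\ref{thm:mcd} gives $\Gamma\le(m+1)\|c\|^2$. Both agree in order with what blocking and the known results provide.

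\textbf{Burst delay:} Let the data consist of independent sessions of length $m\ge3$. Within a session, the delays are at most one, except that the last observation may depend on the whole session. Then $\omega\le3$, so $K=O(1)$ and $\Gamma\le3\|c\|^2$. The earlier bounds grow with $m$:
\begin{itemize}
\item If the last observation records $m-1$ independent bits, Samson's constant and Paulin's product $kl$ are both $\Omega(m)$.
\item The dependency graph of a session is a path with a universal vertex added. Its forest complexity is at least $m^{3/2}$, whereas our variance proxy per session is at most $3m$ when all $c_v=1$.
\end{itemize}
To check the last claim, recall that forest complexity minimizes over partitions whose quotient is a forest, charging $(|B|+|B'|)^2$ for adjacent parts, and $m^2$ if there is only one part. Suppose that the universal vertex lies in a part of size $s$ and that there are $p\ge1$ other parts. These are pairwise nonadjacent, so $p\le s$. The charge is then at least $\max\{m^2/p,\ ps^2\}\ge m^{3/2}$.

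\subsection{Statistics used in learning}

Let $K$ be as in Corollary~\ref{cor:K}. The usual consequences of \eqref{eq:tal} from \cite{talagrand} follow through \eqref{eq:cert}.

If $f$ has a certificate with $\|\alpha\|\le1$, then $\P(f\le a)\,\P(f\ge a+r)\le e^{-r^2/K}$. Hence
\[
\P(|f-\operatorname{med}f|\ge r)\le4e^{-r^2/K}.
\]
This covers every convex $1$-Lipschitz function of feature vectors that lie in sets of diameter one: take the block norms of a subgradient as the certificate. For example, the spectral norm of a data matrix with such rows has $O(1)$ fluctuations under burst delays or tree dependence, in any dimension.

If $\|\alpha(x)\|^2\le f(x)$, then for $a\ge0$ and $r>0$,
\[
\P(f\le a)\,\P(f\ge a+r)\le\exp\Big(-\frac{r^2}{K(a+r)}\Big).
\]
One example is the empirical VC dimension of a class, certified by the indicator of a largest shattered subsample. Another is $\max_h\sum_v\ell(h,x_v)$ for losses in $[0,1]$, certified by the losses of a maximizer. Their fluctuations are $O(\sqrt{K\operatorname{med}f}+K)$, which can be far below $\sqrt n$.

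\section{Conclusions}

A budget on overlapping windows removes the largest range of dependence from two basic concentration inequalities. It gives a dimension-free convex distance inequality for sequences of bounded overlap and graphs of bounded treewidth. It also gives the best bounded-differences constant, up to $2\pi$, for every sequence of delays. The two inequalities behave differently: the cost of overlap is linear for McDiarmid's and at least quadratic for Talagrand's.

The exact exponent of $\omega$ in \eqref{eq:tal} remains open. So does the question of whether a bound that is independent of $n$ can be polynomial in the treewidth.

\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{thm:nested}}\label{app:nested}

We use Maurey's infimum-convolution method \cite{maurey} with Marton's cost \cite{marton}, in the form studied by Samson \cite{samson07}. For $w\in(0,\infty]^n$ and a real function $f$ on the product of the alphabets, let
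\[
Q_wf(x)=\min_\nu\Big\{\nu(f)+\sum_v\frac{\nu(y_v\ne x_v)^2}{w_v}\Big\},
\]
where $\nu$ ranges over probability measures. Note that $Q_wf$ is nonincreasing in $w$. We need two standard facts.

First,
\begin{equation}\label{eq:dual}
Q_wf(x)=\max_{\alpha\ge0}\Big\{\min_y\Big[f(y)+\sum_v\alpha_v\one[x_v\ne y_v]\Big]-\frac14\sum_vw_v\alpha_v^2\Big\},
\end{equation}
where $\alpha_v=0$ if $w_v=\infty$, and $\infty\cdot0=0$. The inequality ``$\ge$'' follows from $\alpha p\le p^2/w+w\alpha^2/4$. Equality holds at $\alpha_v=2\nu(y_v\ne x_v)/w_v$, by first-order optimality of a minimizer $\nu$.

Second,
\begin{equation}\label{eq:semi}
Q_{w+w'}f\le Q_{w'}Q_wf.
\end{equation}
To see this, let $\nu'$ attain $Q_{w'}(Q_wf)(x)$, let $\nu_y$ attain $Q_wf(y)$, and put $\nu=\sum_y\nu'(y)\nu_y$. Then
\[
\nu(z_v\ne x_v)\le\nu'(y_v\ne x_v)+\sum_y\nu'(y)\,\nu_y(z_v\ne y_v).
\]
Now apply $(p+p')^2/(w+w')\le p^2/w+p'^2/w'$ and Jensen's inequality.

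Write $\E_i$ for conditional expectation given $X_1,\ldots,X_i$, and let $L_{i,j}h=\log\E_i\exp(\E_jh)$ for $i<j$. Call $w$ \emph{valid} for the interval $(i,j]$ if, for all $f$, almost surely,
\begin{equation}\label{eq:valid}
L_{i,j}(Q_wf)\le\E_if\qquad\text{and}\qquad L_{i,j}(-f)\le-\E_iQ_wf.
\end{equation}
Increasing $w$ preserves validity. The proof rests on the following three rules, of which the third is the main step.

\begin{lemma}\label{lem:rules}
Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\item[(1)] If $w_v=\infty$ for all $v\in F_j$, then $w$ is valid for $\{j\}$.
\item[(2)] If $w$ is valid for $(i,j]$ and $w'$ is valid for $(j,l]$, then $w+w'$ is valid for $(i,l]$.
\item[(3)] Let $w$ be valid for $(i,j]$. Let $t>0$, $\beta=(1+2t)^2(1+t)$ and $U\subseteq[n]$, and let $(\pi_v)_{v\in U}$ be positive with sum at most one. Then $w'$ is valid for $(i,j]$, where
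\[
w'_v=\beta w_v\quad(v\notin U),\qquad w'_v=\frac{\beta}{\pi_vt^3}\quad(v\in U).
\]
\end{enumerate}
\end{lemma}

We first deduce the theorem. Arrange $\mathcal J$ in a forest by inclusion, placing equal intervals in a chain. Let $\mathcal J(J)$ consist of $J$ and its descendants, and put
\[
H_J=\max_{j\in J}\sum_{J'\in\mathcal J(J):\,j\in J'}t_{J'}\le1.
\]
Call $v$ \emph{uncovered in $J$} if there is $j\in J$ with $v\in F_j$ such that no $J'\in\mathcal J(J)$ has both $j\in J'$ and $v\in U_{J'}$. Fix $\varepsilon>0$. We claim that the vector with entry $\infty$ at the uncovered coordinates, and entry
\[
e^{5H_J}\Big(\varepsilon|J|+\sum_{J'\in\mathcal J(J):\,v\in U_{J'}}\pi_{J',v}^{-1}t_{J'}^{-3}\Big)
\]
at every other $v$, is valid for $J$.

We argue from the leaves upward. The interval $J$ is a concatenation of its children and of single steps. For a single step $j$, use rule (1) with entries $\varepsilon$ outside $F_j$. By rule (2), the sum of all these vectors is valid for $J$. Its infinite entries are uncovered in $J$ or belong to $U_J$. Apply rule (3) with $t_J$, $U_J$ and $\pi_J$. The claim follows because $\beta\le e^{5t_J}$, $t_J\le H_J$, and $H_{J'}+t_J\le H_J$ for each child $J'$.

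By (i), the roots partition $[n]$ and have no uncovered coordinates. Concatenate them and let $\varepsilon\to0$. By continuity, the vector $w$ of the theorem is valid for $[n]$. Then \eqref{eq:semi} and \eqref{eq:valid} give
\[
\log\E\,e^{Q_{2w}f}\le\log\E\,e^{Q_wQ_wf}\le\E\,Q_wf\le-\log\E\,e^{-f}.
\]
Take $f=M\one_{A^c}$. In \eqref{eq:dual}, use $d_w(x,A)$ times a vector that attains $d_w(x,A)$. This shows that $Q_{2w}f(x)\ge d_w(x,A)^2/2$ for all $x$ when $M$ is large. Since $\E e^{-f}\ge\P(X\in A)$, we obtain \eqref{eq:weighted}.

\subsection{Proof of Lemma \ref{lem:rules}}

\textbf{Rule (1).} Let $m(x)$ be the minimum of $f(y)$ over all $y$ that agree with $x$ outside $F_j$. Then $Q_wf\le m\le f$. Since $m$ does not depend on the coordinates in $F_j$, Assumption~\ref{asm} gives $\E_jm=\E_{j-1}m$. Hence $L_{j-1,j}(\pm m)=\pm\E_{j-1}m$, and \eqref{eq:valid} follows by monotonicity.

\textbf{Rule (2).} We have $L_{i,l}h=\log\E_i\exp(L_{j,l}h)$. Using \eqref{eq:semi} in both orders,
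\begin{align*}
L_{i,l}(Q_{w+w'}f)&\le\log\E_i\exp\big(L_{j,l}(Q_{w'}Q_wf)\big)\le L_{i,j}(Q_wf)\le\E_if,\\
L_{i,l}(-f)&\le L_{i,j}(-Q_{w'}f)\le-\E_iQ_wQ_{w'}f\le-\E_iQ_{w+w'}f.
\end{align*}

\textbf{Rule (3).} We split $f$ into a function $g$ that ignores the coordinates in $U$ and a nonnegative remainder. Let $h=Q_{w'}f$, and let $\alpha(x)$ attain \eqref{eq:dual} for $h(x)$. Define
\[
a(x)=\sum_{v\in U}\alpha_v(x),\qquad b(x)=\Big(\sum_{v\notin U}w_v\alpha_v(x)^2\Big)^{1/2},\qquad s=a+tb,
\]
and the pseudometrics $D_x(z,y)=\sum_{v\notin U}\alpha_v(x)\one[z_v\ne y_v]$. Put
\[
p=1+2t,\qquad q=\frac p{2t},\qquad\theta=\frac p{4t^2},
\]
so that $1/p+1/q=1$ and $\theta+q=p^2/(4t^2)$. The Cauchy--Schwarz inequality gives $a^2\le\sum_{v\in U}\alpha_v^2/\pi_v$ and $(b+a/t)^2\le(1+t)(b^2+a^2/t^3)$. Therefore
\[
\frac14\sum_vw'_v\alpha_v^2\ge\frac\beta4\Big(b^2+\frac{a^2}{t^3}\Big)\ge(\theta+q)s^2.
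\]
By \eqref{eq:dual}, the function $\bar h=h+(\theta+q)s^2$ then satisfies
\begin{equation}\label{eq:minor}
\bar h\le f,\qquad\bar h(x)-a(x)-D_x(x,y)\le f(y)\quad\text{for all }x,y.
\end{equation}
Define
\[
g(y)=\max_x\{\bar h(x)-s(x)-D_x(x,y)\},\qquad\eta=f-g,\qquad\varphi=\frac1pQ_w(pg).
\]
Apply \eqref{eq:dual} to $Q_w(pg)$ with multipliers $p\alpha_v(x)$ outside $U$ and zero on $U$. For all $x,z$,
\begin{equation}\label{eq:phi}
\varphi(z)\ge\min_y\{g(y)+D_x(z,y)\}-\theta\,(tb(x))^2.
\end{equation}

Fix $z$. We use \eqref{eq:phi} with two choices of $x$.

For $x=z$, the definition of $g$ and the bound $tb\le s$ give, at the point $z$,
\[
\varphi\ge\bar h-s-\theta s^2=h-s+qs^2.
\]

Next let $x$ attain the maximum that defines $g(z)$. By \eqref{eq:minor}, $\eta(z)\ge tb(x)\ge0$. By the triangle inequality, $g(y)+D_x(z,y)\ge g(z)$ for all $y$. Hence, at $z$,
\[
\varphi\ge g-\theta\eta^2\ge\bar h-\eta-\theta\eta^2.
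\]
If $\eta\le s$, the right-hand side is at least $h-\eta+q\eta^2$.

In either case, $u=\min\{\eta,s\}$ satisfies $0\le u\le\eta$ and $h-\varphi\le u-qu^2$. We now use an elementary inequality from the independent case \cite{maurey,talagrand}: $e^{r-r^2}+e^{-r}\le2$ for $r\ge0$. It holds because the derivative of the left side is nonpositive, as $1-2r\le e^{-2r}$. With $r=qu$, we get $e^{q(h-\varphi)}+e^{-q\eta}\le2$ pointwise. By the AM--GM inequality,
\begin{equation}\label{eq:rem}
\log\E_ie^{q(h-\varphi)}+\log\E_ie^{-q\eta}\le0.
\end{equation}

Let $(\Phi,\Psi)$ be either $(L_{i,j},\E_i)$ or $(\E_i,L_{i,j})$. Both functionals are convex, and both are bounded above by $\log\E_i\exp(\cdot)$. Thus
\[
\Phi(h)+\Psi(-f)\le\frac1p\big[\Phi(p\varphi)+\Psi(-pg)\big]+\frac1q\big[\Phi(q(h-\varphi))+\Psi(-q\eta)\big].
\]
The first bracket is nonpositive because $w$ is valid. The second is nonpositive by \eqref{eq:rem}. This proves \eqref{eq:valid} for $w'$.

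\section{Proof of Theorem \ref{thm:tal}}\label{app:tal}

Fix weights that satisfy \eqref{eq:principle}. For part (2), take $\gamma_I=1/\omega$. We construct the intervals required by Theorem~\ref{thm:nested}.

A \emph{task of level $i$} consists of an interval divided into consecutive subintervals, called atoms, and a list of \emph{segments}. Each segment is a nonempty union of consecutive atoms. It is part of a window and inherits that window's weight and owner. The load of an atom is the total weight of the segments that contain it, and it must be at most $\lambda=2^{-i}$. The task of level zero has the single steps as atoms and the windows as segments. Tasks without segments are discarded.

To process a task, group its atoms into \emph{blocks} from left to right. Close the current block as soon as the segments contained in it put load greater than $\lambda/2$ on some atom. Only the last block can remain unclosed. Let $B^\circ$ be the block $B$ without its last atom. The segments are treated as follows.
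\begin{enumerate}
\item[(a)] The segments contained in $B^\circ$ put load at most $\lambda/2$ on every atom, by the closing rule. They form a task of level $i+1$ on the atoms of $B^\circ$.
\item[(b)] Every other segment is \emph{charged} to the one or two blocks that contain its end atoms. A segment charged to $B$ contains the first or the last atom of $B$. The total weight charged to $B$ is therefore at most $2\lambda$.
\item[(c)] What remains of a charged segment is the union of the blocks strictly between its two end blocks. Each such block is closed, so one of its atoms has load greater than $\lambda/2$ from segments contained in the block. The remainders that cover it thus have total weight below $\lambda/2$. The nonempty remainders form one task of level $i+1$, whose atoms are the blocks.
\end{enumerate}

A window $I$ has at most one segment at each level, and none when $2^{-i}<\gamma_I$. Hence the construction terminates, and $I$ is covered by the blocks to which it is charged.

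Let $\mathcal J$ list all blocks of all tasks. Blocks descending from (a) lie inside a block of the parent task, while those descending from (c) are unions of such blocks. By induction, any two members of $\mathcal J$ are nested or disjoint. Each step passes from a task to at most two tasks of the next level, so it lies in at most $2^i$ blocks of level $i$.

For a block $J$ of level $i$, let $U_J$ be the set of owners of the segments charged to it. Let $\pi_{J,v}$ be the charged weight owned by $v$, divided by $2^{1-i}$, and set $t_J=t_i$. If $\sum_i2^it_i\le1$, then Theorem~\ref{thm:nested} applies. A window $I$ contributes at most
\begin{equation}\label{eq:charge}
\frac{4e^5}{\gamma_I}\sum_{i:\,2^i\le1/\gamma_I}\frac{2^{-i}}{t_i^3}
\end{equation}
to the entry of $w$ at its owner.

For part (1), take $t_i=2^{-4i/3}/5$. The budget holds because $\sum_{i\ge0}2^{-i/3}<5$. The quantity \eqref{eq:charge} is at most $500e^5\cdot\frac87\,\gamma_I^{-4}\le C\gamma_I^{-4}$.

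For part (2), only levels with $2^i\le\omega$ occur, and over these levels $\sum_i2^{i/2}\le3.5\sqrt\omega$. Take $t_i=(2^i\omega)^{-1/2}/4$. The budget holds, and \eqref{eq:charge} is at most $256e^5\cdot3.5\,\omega^3\le C\omega^3$.

Since $d_w$ is nonincreasing in $w$, both parts follow.

\section{Proof of Theorem \ref{thm:mcd}}\label{app:mcd}

We follow the transportation method \cite{marton,bobkov}. Our coupling reuses one uniform variable in all of its acceptance tests. A similar reuse appears in Neal's Metropolis sampler \cite{neal}, and the invariance below is in the spirit of Burke's theorem for queues \cite{oconnell}.

Let $P$ be the law of $X$. Let $M_n>0$ be a density with respect to $P$, and put $M_j=\E_jM_n$ and $P_j=M_jP$. The numbers
\[
\kappa_j=\E[M_j\log M_j]-\E[M_{j-1}\log M_{j-1}]
\]
are nonnegative and sum to $\mathrm{KL}(P_n\|P)$. Write $\kappa(I)=\sum_{j\in I}\kappa_j$.

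\begin{lemma}\label{lem:coupling}
Under Assumption~\ref{asm}, there is a coupling of $X\sim P$ and $Y\sim P_n$ such that
\[
\P(X_v\ne Y_v)\le\sum_{I\in\mathcal I_v}\sqrt{2\kappa(I)}\quad\text{for all }v.
\]
\end{lemma}

Let $\Delta=\E f(Y)-\E f(X)$. Weighted Cauchy--Schwarz, an exchange of sums, and \eqref{eq:principle} give
\[
\Delta^2\le\Big(\sum_v\sum_{I\in\mathcal I_v}c_v\sqrt{2\kappa(I)}\Big)^2\le2\Gamma\sum_I\gamma_I\kappa(I)=2\Gamma\sum_j\kappa_j\sum_{I\ni j}\gamma_I\le2\Gamma\,\mathrm{KL}(P_n\|P).
\]
Take $M_n$ proportional to $e^{\lambda f}$. Then
\[
\log\E\,e^{\lambda(f-\E f)}=\lambda\Delta-\mathrm{KL}(P_n\|P)\le\lambda\Delta-\frac{\Delta^2}{2\Gamma}\le\frac{\lambda^2\Gamma}2.
\]
The tail bound follows from Markov's inequality.

\subsection{Proof of Lemma \ref{lem:coupling}}

We update a pair $(Z,R)$, starting from $Z=X$ and an independent uniform $R\in[0,1]$. Let $\ell_j=M_j/M_{j-1}$, which is a function of the first $j$ coordinates. Since $\E_{j-1}\ell_j=1$, we may define
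\[
\delta=\E_{j-1}(1-\ell_j)_+=\E_{j-1}(\ell_j-1)_+.
\]
At step $j$, if $R\le\ell_j(Z)$, keep $Z$ and replace $R$ by $R/\ell_j(Z)$. Otherwise, perform a \emph{repair}:
\begin{itemize}
\item keep all coordinates outside $F_j$;
\item draw a new pair $(Z_j,R)$ with density
\[
(z_j,r)\mapsto\delta^{-1}P(z_j\mid z_{<j})\,\ell_j(z_{\le j})\,\one[1/\ell_j(z_{\le j})<r\le1];
\]
\item draw the coordinates in $F_j\setminus\{j\}$ from their conditional law under $P$, given all the others.
\end{itemize}

We claim that after step $j$, the vector $Z$ has law $P_j$, and $R$ is uniform and independent of $Z$. Assume this for $j-1$. By a change of variables, the outcomes without a repair have density $P_j(z)\one[r\le1/\ell_j(z)]$ for $r\in[0,1]$.

By Assumption~\ref{asm}, the probability of a repair, given the coordinates outside $F_j$, equals $\delta$. Also, $P(z)$ factors into the law of those coordinates, the term $P(z_j\mid z_{<j})$, and the conditional law of the rest. The repaired outcomes therefore have density $P_j(z)\one[r>1/\ell_j(z)]$. Adding the two densities proves the claim. Let $Y$ be the final value of $Z$.

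Coordinate $v$ can change only through a repair in one of its windows. It remains to bound the probability $p$ of a repair in an interval $I=[a,b]$. Consider the state $(Z,R)$ after step $a-1$. For $a-1\le j\le b$, put
\[
N_j=\frac{M_j(Z)}{M_{a-1}(Z)},\qquad m_j=\min_{a-1\le i\le j}N_i.
\]
Since $Z\sim P_{a-1}$, the sequence $N_j$ is a positive martingale that starts at one, and $\E[N_b\log N_b]=\kappa(I)$. No repair occurs in $I$ exactly when $R\le m_b$. Thus $p=1-\E m_b$.

Consider the process $A_j=1-m_j+N_j\log m_j$, which is of Az\'ema--Yor type \cite{azema}. The difference
\[
A_{j+1}-A_j-(N_{j+1}-N_j)\log m_j
\]
is zero if $N_{j+1}\ge m_j$. Otherwise it equals $m_j-N_{j+1}+N_{j+1}\log(N_{j+1}/m_j)\ge0$. Hence $\E A_b\ge A_{a-1}=0$, which means that $\E[N_b\log m_b]\ge-p$. By the log-sum inequality,
\[
\kappa(I)=\E\Big[N_b\log\frac{N_b}{m_b}\Big]+\E[N_b\log m_b]\ge-\log(1-p)-p\ge\frac{p^2}2.
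\]
A union bound over the windows of $v$ completes the proof.

\section{Proof of Proposition \ref{prop:opt}}\label{app:opt}

The upper bound is Theorem~\ref{thm:mcd}. For the lower bound, \eqref{eq:principle} is strictly feasible, so Lagrangian duality gives
\[
\Gamma^\star=\max_{\lambda\in[0,\infty)^n}\Big\{2\sum_vc_v\sqrt{\lambda(I_v)}-\lambda([n])\Big\}=\max_\mu\Big(\sum_vc_v\sqrt{\mu(I_v)}\Big)^2,
\]
where $\mu$ ranges over probability vectors on $[n]$.

We use signs of overlapping Gaussian sums; a related interval construction gives regret lower bounds in \cite{gatmiry}. Take an optimal $\mu$ and independent standard Gaussians $\xi_j$. Put
\[
X_v=\operatorname{sign}\Big(\sum_{j\in I_v}\sqrt{\mu_j}\,\xi_j\Big),\qquad f(x)=\frac12\sum_vc_vx_v,\qquad W=\sum_j\sqrt{\mu_j}\,\xi_j,
\]
with $\operatorname{sign}(0)=1$. Then $X$ has the given delays, $f$ has the given differences, and $W$ is a standard Gaussian. Moreover, $\E[X_vW]=\sqrt{2\mu(I_v)/\pi}$. Hence
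\[
\Var f(X)\ge(\E[f(X)W])^2=\Gamma^\star/(2\pi).
\]
Letting $\lambda\to0$ in \eqref{eq:mcd} shows that $\Gamma\ge\Var f(X)$.

\section{Proofs of Lemma \ref{lem:lex} and Corollary \ref{cor:K}}\label{app:graphs}

\textbf{Proof of Lemma \ref{lem:lex}:} Let $H\supseteq G$ be a chordal graph on the same vertices, with cliques of size at most $k+1$. Run lexicographic breadth-first search on $H$. This procedure keeps the unvisited vertices in an ordered list of classes, starting with one class. It visits a vertex of the first class, and then splits every class into the neighbours of that vertex followed by its non-neighbours.

Each class consists of the unvisited vertices with a given set of visited neighbours, and its members are visited consecutively. By the theorem of Rose, Tarjan and Lueker \cite{rose}, in a chordal graph the previously visited neighbours of each vertex form a clique. In particular, there are at most $k$ of them.

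Number the vertices in the reverse order of their visits. Suppose that $v\in F_j$ and $v\ne j$. By \eqref{eq:front}, some path in $H$ joins $j$ to $v$ through vertices smaller than $j$. A shortest such path has no interior vertex, because the two path neighbours of its smallest interior vertex would be adjacent. So $j$ is an $H$-neighbour of $v$ that is visited after $v$.

Just after $v$ is visited, these neighbours form a union of classes. The visited neighbours of any such class form a clique that contains $v$. That clique is determined by a subset of the at most $k$ neighbours visited before $v$. There are thus at most $2^k$ such classes, and each is an interval.

Give $v$ these intervals and $\{v\}$ as its windows. Step $j$ then lies in one window of $j$ and in one window of each neighbour visited before $j$. Hence $\omega\le k+1$.

\medskip
\textbf{Proof of Corollary \ref{cor:K}:} The bounds that do not involve $n$ follow from Theorem~\ref{thm:tal}(2) and Lemma~\ref{lem:lex}.

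For the remaining bound, recall that a graph of treewidth at most $k$ has a set of at most $k+1$ vertices whose removal leaves components with at most half of the vertices \cite{robertson}. Start with the whole vertex set as a piece, remove such a separator, and recurse on the components. There are at most $D=\lfloor\log_2n\rfloor+1$ levels. Number the vertices so that each piece is an interval $J$, with its separator $U_J$ placed last.

Every neighbour of $J$ outside $J$ lies in the separator of an ancestor, and so comes after $J$. If $v\in U_J\cap F_j$, then $j\le v$, and either $j=v$ or $v$ has a neighbour that is at most $j$. In both cases $j\in J$. Theorem~\ref{thm:nested} therefore applies with $t_J=1/D$ and $\pi_{J,v}=1/(k+1)$, and gives $w_v=e^5(k+1)D^3$.

\section{General alphabets}\label{app:alphabets}

The proof of Theorem~\ref{thm:mcd} applies to standard Borel alphabets when conditional probabilities are replaced by regular conditional distributions.

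For the convex distance, consider either model of Sections~\ref{ssec:seq} and~\ref{ssec:graph}, and identify each alphabet with a Borel subset of $[0,1]$. Rounding every coordinate down to a multiple of $2^{-r}$ preserves the delays or the dependency graph. Let $A$ be compact. For fixed $x$ and $\alpha$, the weighted Hamming distance from the rounded $x$ to the rounded $A$ increases to the distance from $x$ to $A$. Indeed, the minimizers have a convergent subsequence with a constant pattern of agreements, and its limit agrees with $x$ on that pattern.

Taking the supremum over $\alpha$ and applying monotone convergence gives \eqref{eq:weighted} for compact $A$. Inner regularity extends it to Borel $A$, with $\E$ read as an outer expectation.

\end{document}
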